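# Small Gradients of Relatively Smooth Compositions: The Optimal Exponent for Lipschitz Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman methods for compositions $F=f\circ g$ of relatively smooth functions guarantee a short proximal step, which need not mean a small gradient. We ask how many oracle calls are needed to reach $\|\nabla F(x)\|^2\le\epsilon$ when the outer kernel is Lipschitz continuous and no modulus of continuity is prescribed for any gradient. Suppose the kernels and the inner map are known, and the dimensions are fixed. For an outer function of $d\ge3$ variables, we prove that the randomized first-order complexity is $\epsilon^{-(d+1)/8+o(1)}$. It is therefore finite uniformly over all such kernels, but its exponent grows without bound in $d$. With stochastic outer gradients, the complexity lies between $\epsilon^{-(d+5)/8+o(1)}$ and $\epsilon^{-(d+9)/8-o(1)}$. The same two bounds, with $d$ replaced by the number of decision variables, hold for fully stochastic smooth of relative-smooth compositions with a bounded sublevel set. In the opposite order of composition, noise in the inner values rules out every uniform bound.

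**keywords:** composition optimization, relative smoothness, oracle complexity, stationary points

## 1 Introduction

We study the composition problem

$$\min_{x\in\mathbb R^n}F(x)\triangleq f(g(x)),\qquad g:\mathbb R^n\to\mathbb R^d,\quad f:\mathbb R^d\to\mathbb R,$$

in the setting of Liu and Davanloo Tajbakhsh [13]. There, one or both functions are smooth only relative to convex kernels $h_f$ and $h_g$. This gives three classes: smooth of relative-smooth (SoR), relative-smooth of smooth (RoS), and relative-smooth of relative-smooth (RoR).

The chain rule of [13] for the last two classes uses a hypothesis that is unusual for Bregman methods: *the outer kernel is itself Lipschitz continuous*. This bounds the total curvature of $f$ along each line, but allows that curvature to be arbitrarily concentrated.

**Example 1 (Signed mixtures of sharp losses).** Let $\ell_s(t)=\sqrt{s^2+t^2}$ and
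$$f(u)=\frac1N\sum_{i=1}^Nc_i\,\ell_s(\langle a_i,u\rangle-b_i).$$
The design $(a_i,b_i)$, with $\|a_i\|\le1$, is known, and the weights $c_i\in[-1,1]$ are unknown. Replacing every $c_i$ by $1$ gives a known $1$-Lipschitz kernel for $f$. The Lipschitz constant of $\nabla f$ can be of order $1/s$.

The guarantees in [13] bound the length of a Bregman step. This length vanishes exactly at stationary points, but it can be tiny where the gradient is large.

**Example 2 (Short steps with a large gradient).** Take $n=d=1$, $g(x)=x$ and $f=h_f=\ell_s$. From $x=s$, the exact RoS step of [13] with step size at most one stays in $[0,s]$. Its length tends to zero with $s$, while $F'(s)=1/\sqrt2$.

This leads to the question of this paper. *Does a Lipschitz kernel suffice to find a point with a small gradient, at a cost independent of the sharpness of the kernel? If so, what is that cost?*

### 1.1 Related Work

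**Stationarity under relative smoothness.** Relative smoothness was developed in [3, 14] and extended to nonconvex problems in [4]. Passing from a Bregman residual to the gradient normally uses a local Lipschitz constant of the kernel's gradient, as in [4]. Such a constant also enters the RoR and RoS theorems of [13], through its Assumption 5. Zhang [17] shows that the mismatch between Bregman residuals and the gradient can be unbounded. He obtains gradient guarantees under an additional kernel-conditioning assumption, with bounds that involve the size of the kernel's Hessian. Our upper bound needs neither kernel conditioning nor a bound on the Hessian.

**Stationary points in fixed dimension.** For Lipschitz gradients, this subject was studied by Vavasis [15], Bubeck and Mikulincer [6], and Hollender and Zampetakis [11]. The $O(\epsilon^{-1})$ rate of gradient descent is now known to be optimal from dimension seven on, even among randomized methods [19]; see also [20]. These results depend on the Lipschitz constant of the gradient. When that constant is fixed, the exponent never exceeds one.

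For general Lipschitz functions, no uniform finite bound exists for finding a small subgradient [16]. Work on that class therefore concerns relaxed notions of stationarity [8, 12]. A known Lipschitz kernel turns out to give a regime between these two.

**Sources of the techniques.** The descent relation in our algorithm is Ekeland's order [10], used algorithmically in [6, 11]. Random warm starts and hidden random walks go back to Aldous [2]. A sample minimum is also used in [21] to bound the cost of exploring a component. Our resampling argument follows Aaronson [1], and our walk is a variant of the clocked walks of S. Zhang [18]. Lemma 2.1 adapts packing ideas from polytope approximation [5, 9], and Lemma 2.3 is a form of the density nets of [7].

The new difficulty is that a Lipschitz kernel can have structure at arbitrarily many length scales. The algorithm must not pay for each scale. The lower bound must fit all its hidden paths under one kernel that is revealed in advance.

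### 1.2 Contributions

1. For RoR and RoS compositions with a known inner map, we give an algorithm that reaches $\|\nabla F\|^2\le\epsilon$ with $\epsilon^{-(d+1)/8-o(1)}$ outer oracle calls (Theorem 2.1).
2. For $n\ge d\ge3$, we prove a matching lower bound of $\Omega(\epsilon^{-(d+1)/8}/\log(1/\epsilon))$ for all randomized algorithms (Theorem 2.2). From $d=8$ on, this exceeds the $O(\epsilon^{-1})$ exact Bregman steps that suffice for a small residual.
3. With stochastic outer gradients, we determine the exponent to within $1/2$. From $d=12$ on, the $O(\epsilon^{-2})$ outer samples used in [13] cannot guarantee a small gradient, whatever the algorithm.
4. When the inner map is also noisy, the order of composition decides whether a uniform bound exists. It does for SoR (Theorem 3.1) and does not for RoS (Proposition 3.1).

### Preliminaries

For a $C^1$ function or map $\psi$, put $D_\psi(y,x)=\psi(y)-\psi(x)-\nabla\psi(x)^\top(y-x)$. We call $\psi$ *smooth relative to* a convex $C^1$ function $h$ if $\|D_\psi\|\le D_h$. For scalar $\psi$, this means that $h+\psi$ and $h-\psi$ are convex.

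We write $\mathbb B(x,r)$ for an open Euclidean ball and $\partial_e$ for a directional derivative. For an affine subspace $A$, $\nabla_A$ is the gradient projected onto the directions of $A$. Openness and boundaries of subsets of $A$ are relative to $A$.

The constants $c,C$, and those in asymptotic notation, depend only on $n,d$ and the parameters $\Delta,\kappa$ below. The accuracy $\epsilon$ is sufficiently small in terms of these quantities. We count oracle calls only; computations with known functions are free.

## 2 RoR and RoS Compositions with a Known Inner Map

**Assumption 1.** The functions $f,g,h_f,h_g$ are $C^1$, the kernels are convex, and:

- (a) $f$ is smooth relative to $h_f$, and $g$ is smooth relative to $h_g$.
- (b) $f$, $g$ and $h_f$ are $1$-Lipschitz.
- (c) $F(x^0)-\inf F\le\Delta$, and $\|\nabla h_g(x)\|\le\kappa(1+\|x-x^0\|)^\kappa$ for all $x$, where $\Delta>0$ and $\kappa\ge1$.

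After rescaling, (a) and (b) follow from the RoR assumptions of [13]. The RoS case is $h_g(x)=\frac12\|x-x^0\|^2$.

The algorithm knows $g,h_f,h_g$ and accesses $f$ through an oracle. The *exact oracle* returns $f(u)$ and $\nabla f(u)$. The *stochastic oracle* draws a fresh sample $\varphi$ and returns an unbiased gradient $\nabla f_\varphi(u)$ with $\mathbb E\|\nabla f_\varphi(u)\|^2\le1$. The following notion covers both.

**Definition 1.** An *$\eta$-query* asks either for $\nabla f(z)$ with error at most $\eta$, or for $f(u)-f(u')$ with error at most $\eta\|u-u'\|$. The errors may be adversarial.

### 2.1 Geometry of the Kernels

By [13, Lemma 3.1], the known function $h=2h_g+h_f\circ g$ is convex, and $F$ is smooth relative to it. Indeed,
$$|D_F(y,x)|\le D_{h_f}(g(y),g(x))+D_{h_g}(y,x)\le D_h(y,x).$$

Fix
$$\theta_0=\frac{\sqrt\epsilon}{4n},\qquad \rho_0=\frac{\Delta+1}{\theta_0},\qquad \Omega=\overline{\mathbb B}(x^0,3\rho_0).$$
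Then $H=1+2\kappa(1+3\rho_0)^\kappa$ bounds $\|\nabla h\|$ on $\Omega$. Set $\eta=\theta_0/\log(H/\theta_0)$. By uniform continuity, choose $r_0>0$ such that $\nabla h$ changes by at most $\eta$ between points of $\Omega$ at distance at most $r_0$. No query count will depend on $r_0$.

The first lemma approximates the outer kernel at all scales around a point simultaneously. The square root of its count is the optimal complexity.

**Lemma 2.1.** Let $E\subset\mathbb R^d$ be compact and $a\in\mathbb R^d$. There is $Z\subset E$ with $|Z|\le C\eta^{-(d+1)/2}$ such that every $u\in E$ has some $z\in Z$ with
$$D_{h_f}(u,z)<\eta\max\{r_0,\|u-a\|\}.$$

*Proof.* Choose $z_1,z_2,\ldots$ successively, with $z_i$ minimizing $D_{h_f}(a,\cdot)$ over the compact set of points not yet covered. Then $D_{h_f}(a,z_i)$ is nondecreasing in $i$. Put $p_i=\nabla h_f(z_i)$. For $j<i$, the three-point identity gives
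$$\langle p_i-p_j,z_i-a\rangle=D_{h_f}(z_i,z_j)+D_{h_f}(a,z_i)-D_{h_f}(a,z_j)\ge\eta\max\{r_0,\|z_i-a\|\}.$$
Thus, for $i\ge2$, the unit vector $e_i$ along $z_i-a$ is defined, and $\langle p_i-p_j,e_i\rangle\ge\eta$. The cap
$$\{v\in\mathbb B(p_i,1):\langle v-p_i,e_i\rangle>1-\eta\}$$
therefore misses $\mathbb B(p_j,1)$ for every $j<i$. These caps are disjoint, lie in $\mathbb B(0,2)$, and each has volume at least $c\eta^{(d+1)/2}$. □

Away from a finite set, the composite kernel is almost affine in some direction. The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 2.2.** Every affine subspace $A$ of positive dimension has a set $P_A\subset A\cap\Omega$ of at most $(3H/\eta)^n$ points with the following property. Suppose $x\in A$, $\rho>0$, and $A\cap\overline{\mathbb B}(x,\rho)$ lies in $\Omega$ and misses $P_A$. Then, for some unit vector $e$ parallel to $A$, the oscillation of $\partial_eh$ on $A\cap\overline{\mathbb B}(x,\eta\rho/(2nH))$ is at most $(2n+4)\eta$.

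**Lemma 2.3.** Let $P\subset\mathbb R^n$ be finite and nonempty, and let $\nu\ge2$. There is a nonempty $\mathcal C\subset P$ with $|\mathcal C|\le\nu$ such that every ball $\overline{\mathbb B}(y,s)$ with $3s<\operatorname{dist}(y,\mathcal C)$ contains fewer than $|P|/\nu$ points of $P$.

### 2.2 Proposed Algorithm

The algorithm recursively solves problems of the following form.

**Definition 2.** A *task* $(A,R,x,\theta)$ consists of an affine subspace $A$, an open subset $R$ of $A$ contained in $\mathbb B(x^0,\rho_0)$, a point $x\in R$, and a tolerance $\theta>0$. A *solution* is a point $y\in\overline R$ such that
$$F(y)+\theta\|y-x\|\le F(x) \tag{1}$$
and either $y\in\partial R$ or $\|\nabla_AF(y)\|\le4\theta_0\dim A$.

The main step shrinks $R$ until it is small compared with its distance from a given finite nonempty set $\mathcal C\subset\Omega$. Put
$$\mathcal A=g(\mathcal C\cup\{x\}),\qquad w(u)=\max\{r_0,\operatorname{dist}(u,\mathcal A)\},\qquad W=w\circ g.$$
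The function $W$ is positive and $1$-Lipschitz, and $W\le\max\{r_0,\operatorname{dist}(\cdot,\mathcal C)\}$.

Apply Lemma 2.1 to $E=g(\overline R)$ and each $a\in\mathcal A$. Each resulting pair $(a,z)$ defines a compact *cell*
$$K=\{u\in E:\ \|u-a\|\le w(u),\ \ D_{h_f}(u,z)\le\eta w(u)\}.$$
Taking $a$ nearest to $u$ shows that the cells cover $E$. Discard the empty ones. This leaves $N=O(|\mathcal C|\eta^{-(d+1)/2})$ cells. Set $\mu=14\eta$.

**Lemma 2.4.** After $O(|\mathcal C|^2)$ $\eta$-queries, there is a fixed function $\tilde f$, with known values on $\mathcal A$, such that $\tilde f-f$ is $2\eta$-Lipschitz. For any cell $K$, two further queries produce a known continuous function $\hat f_K$ with
$$\hat f_K\ge\tilde f\ \text{ on }E,\qquad \hat f_K\le\tilde f+\mu w\ \text{ on }K.$$

The proof is in Appendix A.3. We say that these two queries *open* the cell. Define
$$G(y)=\tilde f(g(y))+(\theta+2\eta)\|y-x\|,\qquad \hat G(y)=\min_{K\text{ opened}}\hat f_K(g(y))+(\theta+2\eta)\|y-x\|.$$
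The algorithm knows the number $G(x)$ and the function $\hat G$, which is updated whenever a cell is opened.

> **Algorithm 1 (Localization step)**
>
> **Require:** a task $(A,R,x,\theta)$ and a set $\mathcal C$. Put $\theta'=\theta+704\eta$.
>
> 1. Open $\lceil\sqrt N\rceil$ cells drawn independently and uniformly. Fix $v=\min\{G(x),\min_{\overline R}\hat G\}$. Let $x_1=x$ if $v=G(x)$, and otherwise let $x_1$ minimize $\hat G$ on $\overline R$. If $x_1\in\partial R$, return it.
> 2. Obtain a solution $x_2$ of $(A,\,R\cap\mathbb B(x_1,W(x_1)/10),\,x_1,\,\theta')$. If $\|x_2-x_1\|<W(x_1)/10$, return $x_2$.
> 3. Open a cell containing $g(x_2)$.
> 4. While an unopened cell contains $g(y)$ for some $y\in\overline R$ with $\hat G(y)+2\mu W(y)\le v$, open it.
> 5. Let $x_3$ minimize $\hat G+3\mu W$ on $\overline R$. If $x_3\in\partial R$, return it.
> 6. Return a solution of $(A,R_3,x_3,\theta')$, where $R_3=R\cap\mathbb B(x_3,W(x_3)/10)\cap\{\hat G+2\mu W<v\}$.

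The random sample leaves few cells strictly below the level $v$, but many cells may lie within the model error of that level. The first recursive call either finishes the task or descends past those cells. The exploration in Step 4 is then cheap, and it prevents the second call from stopping at a new boundary.

**Lemma 2.5.** Algorithm 1 solves its task. It makes $O(|\mathcal C|^2\eta^{-(d+1)/4})$ queries of its own in expectation. It calls at most two subtasks $(A,R',x',\theta')$, and each satisfies
$$R'\subset R\cap\mathbb B\bigl(x',\tfrac1{10}\max\{r_0,\operatorname{dist}(x',\mathcal C)\}\bigr).$$

Call a task *flat* if $\partial_eh$ oscillates by at most $(2n+4)\eta$ on $\overline R$ for some unit vector $e$ parallel to $A$.

**Lemma 2.6.** A flat task with $\theta\le2\theta_0$ can be solved using one query and one subtask with the same tolerance and one dimension less.

These lemmas are proved in Appendices A.4 and A.5. Repeated localization makes a task flat, and flatness lowers its dimension. This gives the following theorem, proved in Appendix A.6.

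**Theorem 2.1 (Upper bound).** Under Assumption 1, a randomized algorithm always returns a point with $\|\nabla F\|^2\le\epsilon$, and its expected number of $\eta$-queries is at most
$$Q=\epsilon^{-(d+1)/8}\exp\bigl(C\sqrt{\log(1/\epsilon)}\bigr).$$

**Corollary 2.1.** A point with $\|\nabla F\|^2\le\epsilon$ can be found with probability at least $2/3$ using $\epsilon^{-(d+1)/8-o(1)}$ exact calls, or using $\epsilon^{-(d+9)/8-o(1)}$ stochastic calls.

*Proof.* Stop the algorithm after $6Q$ queries. By Markov's inequality, this causes failure with probability at most $1/6$. Two exact calls answer any query.

For the stochastic oracle, $f(u)-f(u')$ is the mean of $\langle\nabla f_\varphi(u'+s(u-u')),u-u'\rangle$ with $s$ uniform on $[0,1]$. A coordinatewise median of means therefore answers either kind of query from $O(\eta^{-2}\log Q)$ samples, with failure probability at most $1/(36Q)$. With probability at least $5/6$, the run coincides with one in which invalid answers are replaced by exact ones. □

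### 2.3 A Matching Lower Bound

**Theorem 2.2 (Lower bound).** Let $n\ge d\ge3$. Let $g$ be the projection onto the first $d$ coordinates, $x^0=0$, and $h_g=\frac12\|\cdot\|^2$. For every small $\epsilon$, there are one $C^2$ kernel $h_f$ and a finite family of $C^2$ outer functions satisfying Assumption 1 with the following property. Any randomized algorithm that knows $h_f$, and reaches $\|\nabla F\|^2\le\epsilon$ with probability at least $2/3$ on every member of the family, needs

- (a) $\Omega(\epsilon^{-(d+1)/8}/\log(1/\epsilon))$ calls to the exact oracle;
- (b) $\Omega(\epsilon^{-(d+5)/8}/\log(1/\epsilon))$ calls to a suitable stochastic oracle.

The samples in (b) satisfy the average relative smoothness condition $\mathbb E|D_{f_\varphi}|\le D_{h_f}$ of [13]. The bound holds even if each call returns the value and gradient of its sample at two points.

The hard function is a cone with a narrow valley. The valley takes one step of a hidden walk each time the length scale grows by a constant factor. Turning the valley needs radial curvature, and a Lipschitz kernel has only a bounded amount of it along each ray. We therefore restrict the times at which each ray can be used.

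Let $k=d-1$ and let $m$ be a large integer. Set $q_1=q_2=1$. By Bertrand's postulate, choose distinct primes $q_3,\ldots,q_k$ in $[\sqrt m,2^k\sqrt m]$. Put
$$q=\prod_iq_i\asymp m^{(k-2)/2},\qquad J=m^2q\asymp m^{(d+1)/2}.$$
Let $M_i$ be the largest multiple of $q_i$ not exceeding $m/(2\sqrt k)$.

Define a walk $y_0=0,y_1,\ldots,y_J$ in $\mathbb Z^k$. Its $i$th coordinate moves in consecutive runs of $q_i$ equal unit steps, and all runs have independent uniform signs. Fold the walk by setting $z_{j,i}=\operatorname{dist}(y_{j,i},2M_i\mathbb Z)$. Then $\|z_j\|\le m/2$, $\|z_j-z_{j-1}\|\le\sqrt k$, and $z_j$ belongs to the deterministic set
$$Z_j=\Bigl\{z\in\mathbb Z^k\cap\prod_i[0,M_i]:\ z_i\equiv\pm j\pmod{q_i}\ \text{ for each }i\Bigr\}.$$

Write $u=(u_0,\bar u)\in\mathbb R\times\mathbb R^k$. For $u_0>0$, use the coordinates
$$t=\log u_0,\qquad \zeta=m\bar u/u_0.$$
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $b(\zeta)=(1-\|\zeta\|^2)_+^3$, and define
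$$\gamma(t)=\sum_{j=1}^J(z_j-z_{j-1})\chi(t-j-3),\qquad \Psi(u)=u_0\,\chi(t)\,\chi(J+5-t)\,b(\zeta-\gamma(t)),$$
with $\Psi=0$ for $u_0\le1$. Finally, put
$$\Phi(u)=\sqrt{m^{-2}+\|u-(4,0)\|^2},\qquad f_0=\Phi-5\Psi.$$

**Lemma 2.7.** There is a convex $C^2$ function $h_0$, independent of the walk, with $\|\nabla h_0\|\le Cm^2$ and $D_\Phi+5|D_\Psi|\le D_{h_0}$. Also, $\|\nabla\Psi\|\le Cm$.

**Lemma 2.8.** If $\|\nabla f_0(u)\|\le1/10$, then $u_0>\exp(J+4)$ and $\|\zeta-z_J\|<1$.

**Lemma 2.9.** An algorithm that makes at most $Q'$ exact calls to $f_0$ outputs such a point with probability at most $C(Q'+1)(\log m)/J$, when the walk is drawn as above.

These lemmas and Theorem 2.2 are proved in Appendix B.

## 3 Compositions with a Noisy Inner Map

We now use all three stochastic oracles of [13], which return unbiased samples $g_\xi$, $\nabla g_\xi$ and $\nabla f_\varphi$. Only the kernels are known.

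**Assumption 2 (SoR).** The gradient of $f$ is $1$-Lipschitz, and the $C^1$ map $g$ is smooth relative to $h_g$. The quantities $\mathbb E\|\nabla f_\varphi\|^2$, $\mathbb E\|\nabla g_\xi\|^2$ and $\mathbb E\|g_\xi-g\|^2$ are at most $1$ everywhere. The set $\{F\le F(x^0)\}$ lies in $\mathbb B(x^0,1)$, and $\|\nabla h_g\|\le\kappa$ on $\overline{\mathbb B}(x^0,3)$, where $\kappa\ge4$.

**Theorem 3.1 (Sample complexity of SoR compositions).** Under Assumption 2, a total of $\epsilon^{-(n+9)/8-o(1)}$ oracle calls suffices to reach $\|\nabla F\|^2\le\epsilon$ with probability at least $2/3$. For $n\ge3$, $\Omega(\epsilon^{-(n+5)/8}/\log(1/\epsilon))$ calls are necessary.

The proof is in Appendix C. There is no analogue for RoS, which is why Section 2 excludes noise in the inner map.

**Proposition 3.1.** For RoS compositions with inner values of variance one, no finite number of calls guarantees $\|\nabla F\|^2\le1/4$ with probability $2/3$ uniformly over $1$-Lipschitz outer kernels. This holds even if $n=d=1$ and $f$ is known.

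*Proof.* Take $f=h_f=\ell_s$, $x^0=0$, and $g_\xi(x)=x-\vartheta+\xi$, where $\xi$ is standard normal and $\vartheta\in\{-s,s\}$. The inequality $|F'(x)|\le1/2$ forces $|x-\vartheta|<s$, so the sign of $x$ reveals $\vartheta$. The laws of $N$ observations under the two values of $\vartheta$ have total variation distance at most $s\sqrt N$. Thus $N\ge1/(9s^2)$, and $s$ is arbitrary. □

## 4 Conclusions

Lipschitz continuity of the outer kernel enters [13] as a hypothesis of the chain rule. We have shown that it also makes small gradients reachable at a cost that does not depend on any modulus of gradient continuity. For exact outer oracles and $n\ge d\ge3$, the optimal exponent is $(d+1)/8$.

The results have three limits. We do not claim that this exponent is sharp for $d\le2$. The stochastic upper and lower bounds differ by a factor $\epsilon^{-1/2-o(1)}$. Finally, the algorithm globally minimizes known nonconvex models, so our bounds concern oracle calls and not running time.

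## References

1. S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.* 35 (2006).
2. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* 11 (1983).
3. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42 (2017).
4. J. Bolte, S. Sabach, M. Teboulle, Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28 (2018).
5. E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16 (1975).
6. S. Bubeck, D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.
7. T.-H. H. Chan, M. Dinitz, A. Gupta. Spanners with slack. *ESA* (2006).
8. Y. Ding, Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082.
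9. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10 (1974).
10. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47 (1974).
11. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.
12. G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* 23 (2022).
13. Y. Liu, S. Davanloo Tajbakhsh. Stochastic composition optimization of functions without Lipschitz continuous gradient. arXiv:2207.09364.
14. H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28 (2018).
15. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3 (1993).
16. Jingzhao Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML* (2020).
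17. Junyu Zhang. Stochastic Bregman proximal gradient method revisited: kernel conditioning and painless variance reduction. arXiv:2401.03155.
18. S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.* 39 (2009).
19. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
20. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
21. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.

## Appendix A: Upper Bound Proofs

### A.1 Proof of Lemma 2.2

Let $V$ be the direction space of $A$. Take an $\eta$-net of the ball of radius $H$ in $V$, with at most $(3H/\eta)^n$ points. For each net point $p$, put into $P_A$ one solution of $\nabla_Ah=p$ in $A\cap\Omega$, if there is one.

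For $p\in V$, define
$$\psi(p)=\min_{e\in V,\ \|e\|=1}\Bigl[\frac{h(x+\rho e)-h(x)}\rho-\langle p,e\rangle\Bigr].$$
This function is concave and $1$-Lipschitz. It satisfies $\psi(\nabla_Ah(x))\ge0$ and $\psi(p)\le H-\|p\|$. Hence it has a maximizer $p_0$ with $\|p_0\|\le H$.

If $\psi(p_0)>\eta$, then some net point $p$ has $\psi(p)>0$. The convex function $h-\langle p,\cdot\rangle$ on $A$ is then strictly larger on the sphere of radius $\rho$ about $x$ than at $x$. So it has minimizers, and all of them lie inside that sphere. One of them belongs to $P_A$, a contradiction. Therefore $\psi(p_0)\le\eta$.

By optimality of $p_0$, zero is a convex combination of unit vectors attaining the minimum in $\psi(p_0)$. By Carathéodory's theorem, at most $n+1$ of them are needed. Let $e$ have the largest weight $\lambda\in[1/(n+1),1)$. Their convex hull contains $e$ and $-\lambda e/(1-\lambda)$, and hence contains $\pm e/n$.

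The convex function $\tilde h=h-h(x)-\langle p_0,\cdot-x\rangle$ is thus at most $\eta\rho$ at $x\pm\rho e/n$. It vanishes at $x$. With $s=\rho/(2n)$, it follows that
$$h(x+se)+h(x-se)-2h(x)\le2n\eta s.$$
Let $y\in A$ satisfy $\|y-x\|\le\eta s/H$. The points $y\pm se$ lie in $\Omega$, so convexity and the Lipschitz bound give
$$\frac{h(x)-h(x-se)}s-2\eta\le\partial_eh(y)\le\frac{h(x+se)-h(x)}s+2\eta.$$
This interval has length at most $(2n+4)\eta$. □

### A.2 Proof of Lemma 2.3

Let $l=\lceil|P|/\nu\rceil$. While at least $l$ points remain, delete a group of $l$ remaining points of smallest diameter, and put one of its members into $\mathcal C$. There are between $1$ and $\nu$ groups.

Suppose $\overline{\mathbb B}(y,s)$ contains at least $l$ points of $P$. Some group must meet this ball. The first such group has diameter at most $2s$, because all points of the ball were still available when it was chosen. Hence $\operatorname{dist}(y,\mathcal C)\le3s$. Since $l-1<|P|/\nu$, the lemma follows. □

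### A.3 Proof of Lemma 2.4

Query $f(a)-f(a')$ for all pairs in $\mathcal A$. Choose numbers $t_a$ such that each difference $t_a-t_{a'}$ is within $\eta\|a-a'\|$ of the corresponding answer. Such numbers exist, since $t_a=f(a)$ is feasible.

The function $\omega(a)=t_a-f(a)$ is $2\eta$-Lipschitz on $\mathcal A$. Extend it by $\omega(u)=\min_a[\omega(a)+2\eta\|u-a\|]$, and put $\tilde f=f+\omega$.

Let $K$ be the cell of the pair $(a,z)$, and let $u_K$ minimize $w$ on $K$. Obtain estimates $\hat t$ of $f(u_K)-f(a)$ and $\hat p$ of $\nabla f(z)$. Set $\ell(u)=t_a+\hat t+\langle\hat p,u-u_K\rangle$. Then
$$\begin{aligned}\tilde f(u)-\ell(u)={}&[\omega(u)-\omega(a)]+[f(u_K)-f(a)-\hat t]\\&+[D_f(u,z)-D_f(u_K,z)]+\langle\nabla f(z)-\hat p,u-u_K\rangle.\end{aligned}$$
For $u\in K$, both $u$ and $u_K$ are within $w(u)$ of $a$. The four terms are therefore bounded in absolute value by $2$, $1$, $2$ and $2$ times $\eta w(u)$. Since $\tilde f$ is $2$-Lipschitz, the function
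$$\hat f_K(u)=\min_{u'\in K}\bigl[\ell(u')+7\eta w(u')+2\|u-u'\|\bigr]$$
has the required properties. □

### A.4 Proof of Lemma 2.5

Lemma 2.4 and the identity $\theta'=\theta+4\eta+50\mu$ give three facts for $y,y'\in\overline R$.

- (i) If $G(y)\le G(x)$, then (1) holds.
- (ii) If $F(y)+\theta'\|y-y'\|\le F(y')$, then $G(y)\le G(y')-50\mu\|y-y'\|$.
- (iii) Always $\hat G\ge G$. If $g(y)$ lies in an opened cell, then $\hat G(y)\le G(y)+\mu W(y)$.

*Correctness.* We have $G(x_1)\le v\le G(x)$, so a return in Step 1 is valid. By (ii), $G(x_2)\le v$. If Step 2 returns $x_2$, that point is interior to the ball defining its subtask. It therefore lies on $\partial R$ or has a small gradient along $A$, and it solves the task.

Otherwise $\|x_2-x_1\|=W(x_1)/10$, so $W(x_2)\le11\|x_2-x_1\|$. By (ii), $G(x_2)\le v-4\mu W(x_2)$. Step 3, fact (iii) and the choice of $x_3$ give
$$\hat G(x_3)+3\mu W(x_3)\le\hat G(x_2)+3\mu W(x_2)\le v. \tag{2}$$
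Thus a return in Step 5 is valid. If there is no such return, then $x_3\in R_3$, and Step 6 defines a task.

Let $y\in\overline{R_3}$ solve that task, and put $s=\|y-x_3\|$. By (ii) and (2), $G(y)\le v$, so (1) holds. By continuity, $\hat G(y)+2\mu W(y)\le v$. Since Step 4 has ended, every cell containing $g(y)$ is open. Facts (ii) and (iii) now give
$$\hat G(y)\le\hat G(x_3)-50\mu s+\mu W(y).$$
Using $W(y)\le W(x_3)+s$ and (2), we obtain
$$\hat G(y)+3\mu W(y)\le\hat G(x_3)+4\mu W(x_3)-46\mu s,\qquad \hat G(y)+2\mu W(y)\le v-47\mu s.$$
The first inequality and the minimality of $x_3$ imply $s\le W(x_3)/46$. The second inequality, or (2) when $s=0$, implies $\hat G(y)+2\mu W(y)<v$. Hence $y\in\partial R_3$ is possible only if $y\in\partial R$. So $y$ solves the original task.

*Cost.* For each cell, define
$$v_K=\min\{G(y)+\mu W(y):\ y\in\overline R,\ g(y)\in K\}.$$
These numbers are fixed before the sample is drawn. By (iii), every sampled cell has $v_K\ge v$, and every cell opened in Step 4 has $v_K<v$.

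An additional uniform cell has a strictly smaller value than all $\lceil\sqrt N\rceil$ sampled cells with probability at most $1/(\lceil\sqrt N\rceil+1)$, by symmetry. Thus Step 4 opens at most $\sqrt N$ cells in expectation. The expected cost is $O(|\mathcal C|^2+\sqrt N)$. The inclusion for $R'$ follows from the upper bound on $W$. □

### A.5 Proof of Lemma 2.6

Let $A'=\{y\in A:\langle y-x,e\rangle=0\}$, and let $y$ solve $(A',R\cap A',x,\theta)$. If $\dim A'=0$, take $y=x$. If $y\in\partial R$, return it.

Otherwise $y\in R\cap A'$, so $\|\nabla_{A'}F(y)\|\le4\theta_0(\dim A-1)$. One query gives an estimate $s$ of $\partial_eF(y)$ with error at most $\eta$. If $|s|\le\theta+(2n+5)\eta$, then $|\partial_eF(y)|\le4\theta_0$, because $(n+3)\eta\le\theta_0$ for small $\epsilon$. In this case $y$ is a solution.

In the remaining case, move from $y$ in the direction $-\operatorname{sign}(s)e$ until first reaching $\partial R$. Since $h\pm F$ are convex, every point $y'$ of this segment satisfies
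$$|\partial_eF(y')-\partial_eF(y)|\le|\partial_eh(y')-\partial_eh(y)|\le(2n+4)\eta.$$
So $F$ decreases at rate at least $\theta$ along the segment. By the triangle inequality, its endpoint satisfies (1) and is a solution. □

### A.6 Proof of Theorem 2.1

Start with the task $(\mathbb R^n,\mathbb B(x^0,\rho_0),x^0,\theta_0)$. Since $\theta_0\rho_0>\Delta$, no boundary point satisfies (1). Every solution therefore has $\|\nabla F\|\le4n\theta_0=\sqrt\epsilon$.

Put $L=n\log(5nH/\eta)$ and $\nu=\exp(\sqrt L)$. For a region $R\subset A$, let
$$R^+=\{y\in A:\operatorname{dist}(y,R)\le\operatorname{diam}R\}\subset\Omega.$$

*Clearing a finite set.* Let $P\subset A$ have at most $\exp(L)$ points. While $P\cap R^+\ne\emptyset$ and $\operatorname{diam}R>r_0$, run Algorithm 1 with the set $\mathcal C$ that Lemma 2.3 gives for $P\cap R^+$. Treat its subtasks in the same way.

By Lemma 2.5, a subtask either has diameter at most $r_0$, or has $\operatorname{dist}(x',\mathcal C)>r_0$ and
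$$(R')^+\subset R^+\cap\overline{\mathbb B}\bigl(x',\tfrac3{10}\operatorname{dist}(x',\mathcal C)\bigr).$$
In the second case, Lemma 2.3 gives $|P\cap(R')^+|<|P\cap R^+|/\nu$. Thus clearing takes at most $\lceil\sqrt L\rceil$ levels of recursion.

*Reaching a flat task.* A task of positive dimension and diameter at most $r_0$ is flat by the choice of $r_0$. For the other tasks, first clear $P_A$.

Let $R$ be a resulting region with $P_A\cap R^+=\emptyset$. Put $\rho=\operatorname{diam}R$ and $\rho'=\eta\rho/(2nH)$. Choose a maximal $\rho'$-separated set $P'\subset R$. It has at most $(1+2\rho/\rho')^n\le\exp(L)$ points. Clear $P'$ next.

Consider a resulting task, with region $R''$ and point $x''$, for which $P'\cap(R'')^+=\emptyset$. Since $x''$ is within $\rho'$ of $P'$, we have $\operatorname{diam}R''<\rho'$. Also, $A\cap\overline{\mathbb B}(x'',\rho)$ lies in $R^+$ and so misses $P_A$. By Lemma 2.2, the task is flat. Apply Lemma 2.6 and continue in the next lower dimension.

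*Counting.* Each branch contains at most $T=2n\lceil\sqrt L\rceil$ localization steps and at most $n$ dimension reductions. Since $T=O(\sqrt{\log(H/\theta_0)})$, we have $704\eta T\le\theta_0$ for small $\epsilon$. Every tolerance is therefore at most $2\theta_0$, as Lemma 2.6 requires.

The recursion has $O(2^T)$ nodes. Conditionally on the past, each makes $O(\nu^2\eta^{-(d+1)/4})$ queries in expectation. Finally, $L=O(\log(1/\epsilon))$ and $\eta\asymp\sqrt\epsilon/\log(1/\epsilon)$, which gives the stated bound. □

## Appendix B: Lower Bound Proofs

Throughout this appendix, $\varrho=\sqrt k+1$.

### B.1 Proof of Lemma 2.7

*Derivatives.* For a direction $v=(a,\bar v)$, put $\beta=m(\bar v-a\bar u/u_0)$. For a $C^2$ function $\phi(t,\zeta)$, direct differentiation gives
$$\partial_v(u_0\phi)=a(\phi+\phi_t)+\langle\nabla_\zeta\phi,\beta\rangle, \tag{3}$$
$$u_0\,\partial_v^2(u_0\phi)=a^2(\phi_t+\phi_{tt})+2a\langle\nabla_\zeta\phi_t,\beta\rangle+\nabla_\zeta^2\phi[\beta,\beta]. \tag{4}$$

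Let $\Gamma=\{u_0\ge1,\ \|\bar u\|\le u_0\}$. For large $m$, this set contains the support of $\Psi$. On $\Gamma$ we have $\|\beta\|\le\sqrt2\,m\operatorname{dist}(v,\mathbb Ru)$. Thus (3) gives $\|\nabla\Psi\|\le Cm$. Also, on $\Gamma$,
$$u_0\,\partial_v^2\sqrt{1+\|u\|^2}\ge\frac{u_0\operatorname{dist}(v,\mathbb Ru)^2}{\sqrt{1+\|u\|^2}}\ge\frac{\|\beta\|^2}{4m^2}. \tag{5}$$

*Radial curvature.* For $1\le j\le J$, let
$$B_j^0(\zeta)=\sum_{z\in Z_j}b\Bigl(\frac{\zeta-z}{2\varrho}\Bigr).$$
By the Chinese remainder theorem, a lattice point belongs to at most $2^k$ of any $q$ consecutive sets $Z_j$. Hence every sum of at most $q$ consecutive functions $B_j^0$ has value, gradient and Hessian bounded by a constant $C_0$.

Set $B_j=B_j^0$ if $q\nmid j$, and $B_j=C_0-\sum_{i=j-q+1}^{j-1}B_i^0$ if $q\mid j$. Then $B_j\ge B_j^0\ge0$, and each complete block of $q$ functions sums to the constant $C_0$. Also set $B_{-3}=B_{J+1}=1$, and set all remaining $B_j$ to zero.

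There are $m^2$ blocks. So every partial sum $\sum_{j\le i}B_j$ is at most $Cm^2$, while its gradient and Hessian are bounded by $C$.

Define
$$S(t)=\int_{-\infty}^t\chi(s)\exp(-s/2)\,ds,\qquad U(t,\zeta)=\sum_jS(t-j-2)B_j(\zeta).$$
We have $S'+S''\ge S'/2\ge0$, and $S'\ge c$ on $[1,2]$. Both $S'(t)$ and $|S(t)-S(\infty)\mathbf 1_{t\ge0}|$ are at most $C\exp(-|t|/2)$. Comparing $U$ with $S(\infty)\sum_{j\le t-2}B_j$ therefore gives
$$0\le U\le Cm^2,\qquad U_t+\|\nabla_\zeta U\|+\|\nabla_\zeta^2U\|+\|\nabla_\zeta^2U_t\|\le C,\qquad U_t+U_{tt}\ge\tfrac12U_t\ge0.$$

A nonnegative function $\psi$ on $\mathbb R^k$ with $\|\nabla^2\psi\|\le C$ satisfies $\|\nabla\psi\|^2\le2C\psi$. Apply this to $U_t(t,\cdot)$. Then (4) and Young's inequality yield
$$u_0\,\partial_v^2(u_0U)\ge\tfrac14a^2U_t-C\|\beta\|^2. \tag{6}$$
Outside $\Gamma$, the function $U$ is locally independent of $\zeta$, so the negative term is absent there. Since $U=0$ for $t\le-1$, the function $u_0U$ extends by zero to a $C^2$ function on $\mathbb R^d$.

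*Domination.* Write $\Psi=u_0\phi$. All derivatives of $\phi$ of order at most two are bounded by $C$. Those involving $t$ vanish except in two situations:

- $t\in[0,1]\cup[J+4,J+5]$;
- $t\in[j+3,j+4]$ and $\|\zeta-z_j\|\le\varrho$ for some $1\le j\le J$.

In the first situation, $U_t\ge c$ because of $B_{-3}$ and $B_{J+1}$. In the second, $U_t\ge c$ because $z_j\in Z_j$. By (4),
$$u_0|\partial_v^2\Psi|\le C(a^2U_t+\|\beta\|^2). \tag{7}$$

For a sufficiently large constant $\Lambda$, put
$$h_0=\Phi+\Lambda u_0U+\Lambda^2m^2\sqrt{1+\|u\|^2}.$$
By (5)–(7), both functions $h_0-\Phi\pm5\Psi$ have positive semidefinite Hessians everywhere. This proves that $h_0$ is convex and that $D_\Phi+5|D_\Psi|\le D_{h_0}$. Equation (3) gives $\|\nabla h_0\|\le Cm^2$. The definition of $h_0$ uses the sets $Z_j$ but not the walk. □

### B.2 Proof of Lemma 2.8

We use two properties of the bump:
$$5b(\zeta)>2.1\ \text{ if }\|\zeta\|\le\tfrac12,\qquad b(\zeta)\le\|\nabla b(\zeta)\|\ \text{ if }\|\zeta\|\ge\tfrac12. \tag{8}$$

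Suppose $\|\nabla f_0(u)\|\le1/10$. Outside the tube $\{0<t<J+5,\ \|\zeta-\gamma(t)\|<1\}$, we have $\nabla f_0=\nabla\Phi$. But $\|\nabla\Phi\|\le1/10$ implies $\|u-(4,0)\|<1/m$, which places $u$ inside the tube. So $u$ lies in the tube. Since $\gamma(t)=z_J$ for $t\ge J+4$, it remains to exclude $t\le J+4$.

*Case $1<u_0\le20$.* Here $\gamma=0$, and
$$\nabla_{\bar u}f_0=\frac{\bar u}{\Phi}-5m\chi(t)\nabla b(\zeta),\qquad \partial_{u_0}\Psi=(\chi+\chi')b-\chi\langle\nabla b,\zeta\rangle\ge\chi b.$$
The two terms of $\nabla_{\bar u}f_0$ are nonnegative multiples of $\bar u$, so each has norm at most $1/10$. Also,
$$(\partial_{u_0}\Phi)^2=1-\frac{\|\bar u\|^2+m^{-2}}{\Phi^2}.$$
Each of the following possibilities contradicts $|\partial_{u_0}f_0|\le1/10$.

- If $u_0\le3$, then $\Phi\ge1$, and $\partial_{u_0}f_0\le\partial_{u_0}\Phi\le-0.9$.
- If $u_0>3$ and $\|\zeta\|\le1/2$, then $\chi=1$, and (8) gives $\partial_{u_0}f_0\le1-2.1$.
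- If $u_0>3$ and $\|\zeta\|>1/2$, then $1/m\le\|\bar u\|\le\Phi/10$, so $|\partial_{u_0}\Phi|\ge0.9$. By (8), $5|\partial_{u_0}\Psi|\le10\|\nabla b\|\le1/(5m)$.

*Case $20<u_0\le\exp(J+4)$.* Put $\zeta'=\zeta-\gamma(t)$. The $\bar u$-component of the gradient gives $5m\|\nabla b(\zeta')\|\le1.1$. Take $v=u/u_0$, so that $\|v\|\le\sqrt2$ and $\beta=0$. By (3),
$$\partial_v\Psi=b(\zeta')-\langle\nabla b(\zeta'),\gamma'(t)\rangle=b(\zeta')+O(1/m).$$
Moreover,
$$\sqrt2\ge\partial_v\Phi=\frac{\|u\|^2-4u_0}{u_0\Phi}\ge\frac{\|u\|-4}{\|u\|+5}\ge\frac{16}{25}.$$
By (8), either $\partial_vf_0\le\sqrt2-2.1+O(1/m)$ or $\partial_vf_0\ge16/25-O(1/m)$. For large $m$, both contradict $|\partial_vf_0|\le\sqrt2/10$. □

### B.3 Proof of Lemma 2.9

*The walk is hard to predict.* Condition on $y_0,\ldots,y_\tau$. Among the next $s$ steps, coordinate $i$ has $s_i\ge\max\{0,s/q_i-2\}$ complete runs with fresh signs. Given all other signs, $y_{\tau+s,i}$ is a constant plus $2q_i$ times a $\operatorname{Bin}(s_i,1/2)$ variable.

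By unimodality, this binomial variable lies in a given residue class modulo $M_i/q_i$ with probability at most $C(s_i+1)^{-1/2}+q_i/M_i$. A value of $z_{\tau+s,i}$ corresponds to at most two such classes, and the coordinates are independent. Hence $z_{\tau+s}$ lies in a given closed ball of radius $\varrho$ with conditional probability at most
$$p_s=C\prod_{i=1}^k\min\Bigl\{1,\sqrt{\frac{q_i}s}+\frac{q_i}m\Bigr\}.$$
For $s\le m^2$, the first two factors give $p_s\le C/s$. For $s>m^2$, the full product gives $p_s\le Cq/m^k$. Since $Jq/m^k=O(1)$,
$$\sum_{s=1}^Jp_s\le C\log m. \tag{9}$$

*Resampling.* Fix the algorithm's internal randomness, and count its output as one more query. A query with $u_0>\exp(4)$ has *index* $j=\min\{J,\lceil t-4\rceil\}$. It *hits* the walk if $\|\zeta-z_j\|\le\varrho$. Its answer depends only on $z_{j-1}$ and $z_j$, and equals the answer for $\Phi$ if it does not hit. All other queries have index zero, and their answers do not depend on the walk.

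Choose $\tau$ uniformly from $\{0,\ldots,J-1\}$, independently of $y$. Given $\tau$ and $y_0,\ldots,y_\tau$, draw a conditionally independent copy $y'$ of $y$, and let $z'$ be its folding. The two walks are exchangeable given $\tau$.

Let $\mathcal E$ be the event that the run on $z$ makes a query of index greater than $\tau$ that hits $z'$. Define $\mathcal E'$ with the roles reversed. Given $y$, the run on $z$ is fixed. Thus, by (9),
$$\Pr(\mathcal E')=\Pr(\mathcal E)\le\frac{Q'+1}J\sum_{s=1}^Jp_s\le\frac{C(Q'+1)\log m}J.$$

If the run on $z$ succeeds, its output has index $J$ and hits $z$, by Lemma 2.8. Consider its first query of index greater than $\tau$ that hits either walk. All earlier answers agree for the two walks, so this query occurs in both runs. If it hits $z'$, then $\mathcal E$ holds. If it hits $z$, then $\mathcal E'$ holds. The success probability is therefore at most $2\Pr(\mathcal E)$. □

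### B.4 Proof of Theorem 2.2

Let $\varphi$ be a Bernoulli variable with mean $m^{-2}$. For a large constant $C_1$ and a scale $\lambda>0$, put $M=C_1m^2$ and
$$f(u)=\frac{f_0(\lambda u)}{\lambda M},\qquad h_f(u)=\frac{h_0(\lambda u)}{\lambda M},\qquad f_\varphi(u)=\frac{\Phi(\lambda u)-5m^2\varphi\,\Psi(\lambda u)}{\lambda M}.$$
Then $\mathbb Ef_\varphi=f$. By Lemma 2.7, $f$ and $h_f$ are $1$-Lipschitz, and
$$|D_f|\le\mathbb E|D_{f_\varphi}|\le D_{h_f},\qquad \mathbb E\|\nabla f_\varphi\|^2\le\frac{Cm^4}{M^2}\le1.$$

We have $0\le\Psi\le\exp(J+5)$, and $\Phi$ is coercive. So $\lambda$ can be chosen, independently of the walk, such that
$$f(0)-\inf f\le\Delta,\qquad \{f\le f(0)\}\subset\mathbb B(0,1),\qquad \mathbb E|f_\varphi-f|^2\le1. \tag{10}$$
Thus Assumption 1 holds.

Take $m=\lfloor(10C_1\sqrt\epsilon)^{-1/2}\rfloor\asymp\epsilon^{-1/4}$. If $\|\nabla F(x)\|^2\le\epsilon$, then $\|\nabla f_0(\lambda g(x))\|\le1/10$. By Lemma 2.9, finding such a point with probability $2/3$ takes $\Omega(J/\log m)$ exact calls. Since $J\asymp\epsilon^{-(d+1)/8}$, part (a) follows.

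For (b), a call with $\varphi=0$ gives no information about the walk. A call with $\varphi=1$ can be simulated by two exact calls. Condition on the Bernoulli variables, apply Lemma 2.9, and average. An algorithm making $Q'$ stochastic calls then succeeds with probability at most $C(2Q'm^{-2}+1)(\log m)/J$. Hence
$$Q'=\Omega\Bigl(\frac{m^2J}{\log m}\Bigr)=\Omega\Bigl(\frac{\epsilon^{-(d+5)/8}}{\log(1/\epsilon)}\Bigr).\qquad\square$$

## Appendix C: SoR Proofs

### C.1 Proof of Theorem 3.1

*Upper bound.* By Jensen's inequality, $f$ and $g$ are $1$-Lipschitz. As in [13, Lemma 2.2], $|D_F(y,x)|\le\frac12\|y-x\|^2+D_{h_g}(y,x)$. So $F$ is smooth relative to the known kernel $\bar h=\frac12\|\cdot-x^0\|^2+h_g$.

Run the algorithm of Theorem 2.1 with the identity as inner map, zero as inner kernel, $F/(\kappa+3)$ as outer function, and $\bar h/(\kappa+3)$ as outer kernel. Use the accuracy $\epsilon/(\kappa+3)^2$, and take $\rho_0=H=1$. The proof is unchanged. It uses the kernel's Lipschitz bound only on $\Omega=\overline{\mathbb B}(x^0,3)$, and the sublevel assumption excludes a boundary solution of the first task. Thus $\epsilon^{-(n+1)/8-o(1)}$ $\eta$-queries about $F$ suffice.

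To answer a gradient query at $z$, estimate $g(z)$, then $\nabla f$ at that estimate, and also $\nabla g(z)$, each to accuracy $c\eta$. Since $\nabla f$ is Lipschitz, the product of the last two estimates has error at most $\eta$.

For a difference query, use
$$F(y)-F(y')=\Bigl\langle\int_0^1\nabla f\bigl((1-s)g(y')+sg(y)\bigr)\,ds,\ \int_0^1\nabla g\bigl(y'+s(y-y')\bigr)^\top(y-y')\,ds\Bigr\rangle.$$
Replacing $g(y)$ and $g(y')$ by estimates of accuracy $c\eta$ changes the first integral by at most $c\eta$. By sampling $s$ uniformly, estimate the first integral to accuracy $c\eta$ and the second to accuracy $c\eta\|y-y'\|$.

With medians of means, either query costs $O(\eta^{-2}\log(1/\epsilon))$ oracle calls. The argument of Corollary 2.1 gives the upper bound.

*Lower bound.* Apply Appendix B.4 in dimension $n$. Use its random function $f_\varphi$ as the first coordinate of the stochastic inner map, set the other coordinates to zero, and take the outer function $u\mapsto u_1$. Let $x^0=0$, and let the inner kernel be $h_f+\frac12\|\cdot\|^2$. By (10), Assumption 2 holds with $\kappa=4$. The outer oracle gives no information, so Theorem 2.2(b) yields the lower bound. □
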